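# Optimal Error Bounds for Inexact Gradient Methods

Claude

*Autonomous unpublished manuscript*

# Contents

1. Introduction
2. Approximating the upper level gradient
3. Estimating the error in the upper level gradient
4. Tightness of the error bound
5. Using the bound in bilevel optimisation
6. Conclusion

# 1 Introduction

Bilevel learning selects the parameters $\theta\in\mathbb R^m$ of a variational model by solving

$$\min_\theta L(\hat u(\theta))\qquad\text{subject to}\qquad \hat u(\theta)=\arg\min_{u\in\mathbb R^n}E(u;\theta),\tag{1}$$

where typically $L(u)=\frac12\|u-u^\star\|^2$ for a ground truth $u^\star$. The upper level gradient is $\Phi w$, where

$$\Phi=-D_{\theta,u}E(\hat u;\theta),\qquad H=D_u^2E(\hat u;\theta),\qquad b=\nabla L(\hat u),\qquad w=H^{-1}b.$$

An iterative solver supplies only a point $\tilde u$ within distance $\delta_1$ of $\hat u$. One then forms the corresponding $\tilde\Phi,\tilde H,\tilde b$, solves $\tilde H\tilde w=\tilde b$ up to a residual $\delta_2$, and uses $\tilde\Phi\tilde w$ as the gradient. Deciding when to stop the two solvers requires a computable bound for the error $e=\Phi w-\tilde\Phi\tilde w$.

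Pedregosa (2016) showed that this error is asymptotically at most linear in the tolerances. Explicit bounds involve the strong convexity constant $\mu$ of $E$ and the Lipschitz constants $M_\Phi,M_H,M_L$ of $\Phi,H,b$ as functions of $u$. For the squared loss, Pawley (2021, Lemma 3.1, with $C_H=1/\mu$) proved

$$\|e\|\le\frac1\mu\big(\|\tilde\Phi\|+M_\Phi\delta_1\big)\big(\delta_1+\delta_2+M_H\delta_1\|\tilde w\|\big)+M_\Phi\delta_1\|\tilde w\|.\tag{2}$$

In that report's experiments, (2) overestimated the error by several orders of magnitude, and a tighter bound was left as an open problem. Ehrhardt and Roberts (2023, Theorem 9 and Lemma 14) obtained, with $\delta_1=\|\nabla E(\tilde u)\|/\mu$,

$$\|e\|\le\frac{M_H\delta_1\|\tilde\Phi\|\|\tilde b\|}{\mu^2}+\frac{\|\tilde\Phi\|(M_L\delta_1+\delta_2)+M_\Phi\delta_1\|\tilde b\|+M_\Phi M_L\delta_1^2}{\mu},\tag{3}$$

together with an *a priori* counterpart. Their bound drives the adaptive method of Salehi et al. (2023), and Bogensperger et al. (2024) give a primal-dual analogue. A separate line of work studies the error as $\tilde u\to\hat u$ and reduces it by changing the estimator, for instance through a Newton step (Ye et al. 2024; Dong et al. 2025).

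In this report we determine the worst-case error up to an absolute constant, for all values of the tolerances, the problem constants and the computed norms. The resulting bound (Theorem 3.3) improves on (2) and (3) in two ways.

- **Convexity restricts how far the Hessian can move.** Under the usual stopping rule $\|\nabla E(\tilde u)\|\le\mu\delta_1$, the factor $\tau=M_H\delta_1/\mu$ in (2) and (3) can be replaced by $\min\{\tau,3\tau^{5/6}\}$, with no further assumptions or computation. This follows from a two-point inequality for Hessians of convex functions (Lemma 3.1), which we believe to be new.
- **The leading term need not involve $1/\mu$.** The factor $\|\tilde\Phi\|/\mu$ can be replaced by the sensitivity $\|\tilde\Phi\tilde H^{-1}\|$, multiplied by $1+\min\{\tau,3\tau^{5/6}\}$. No smallness condition is needed. Weighting residuals by sensitivities is a classical idea (Becker and Rannacher 2001), and the sensitivity appears in the first-order expansion of Ye et al. (2024). Our contribution is the optimal non-asymptotic form.

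Theorem 4.1 gives the matching lower bound. In particular, the exponent $5/6$ is sharp.

Section 2 fixes the notation, Section 3 proves the bound and its *a priori* version, and Section 4 proves tightness. Section 5 explains how to evaluate the bound and compares it with (2) and (3) for total variation (TV) regularisation. Section 6 closes with open questions.

# 2 Approximating the upper level gradient

We fix $\theta$ and suppress it. Norms are Euclidean or the induced operator norms, and $\nabla E$ is the gradient in $u$, assumed continuously differentiable in $(u,\theta)$. Write

$$\Phi(u)=-D_{\theta,u}E(u;\theta)\in\mathbb R^{m\times n},\qquad H(u)=D_u^2E(u;\theta),\qquad b(u)=\nabla L(u).$$

Plain symbols denote values at $\hat u$, and tildes denote values at $\tilde u$.

**Assumption 2.1.** For all $u\in\mathbb R^n$ we have $\mu I\preceq H(u)\preceq MI$, where $0<\mu\le M$. The maps $\Phi(\cdot)$, $H(\cdot)$ and $b(\cdot)$ are Lipschitz continuous with constants $M_\Phi$, $M_H$ and $M_L$.

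For the squared loss, $M_L=1$. The accuracy of the pair $(\tilde u,\tilde w)$ is described by

$$\|\nabla E(\tilde u)\|\le\delta_0,\qquad\|\tilde u-\hat u\|\le\delta_1,\qquad\|\tilde H\tilde w-\tilde b\|\le\delta_2.\tag{4}$$

Strong convexity gives $\|\tilde u-\hat u\|\le\delta_0/\mu$, so we always take $\delta_1\le\delta_0/\mu$. Equality corresponds to the usual stopping rule. The sizes of the computed quantities are described by

$$\|\tilde\Phi\|\le P,\qquad\|\tilde\Phi\tilde H^{-1}\|\le S,\qquad\|\tilde H\tilde w\|\le Q,\qquad\|\tilde w\|\le W.\tag{5}$$

If the sensitivity has not been estimated, one may take $S=P/\mu$.

Put $\bar b=\tilde H\tilde w$ and $Z=H^{-1}-\tilde H^{-1}$. Since $\tilde\Phi\tilde w=\tilde\Phi\tilde H^{-1}\bar b$, the error splits as

$$e=\tilde\Phi Z\bar b+\tilde\Phi H^{-1}(b-\bar b)+(\Phi-\tilde\Phi)H^{-1}\bar b+(\Phi-\tilde\Phi)H^{-1}(b-\bar b).\tag{6}$$

The differences in (6) satisfy

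$$\|\Phi-\tilde\Phi\|\le\rho_1:=M_\Phi\delta_1,\qquad\|b-\bar b\|\le\rho_2:=M_L\delta_1+\delta_2.\tag{7}$$

# 3 Estimating the error in the upper level gradient

The bounds (2) and (3) compare the two Hessians through $\|\tilde H-H\|\le M_H\delta_1$. This discards the fact that the gradients of $E$ at the two points nearly agree. For a convex function, that fact carries second-order information.

**Lemma 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with an $M_H$-Lipschitz Hessian. For $u_0,u_1\in\mathbb R^n$, put*

$$r=\|u_0-u_1\|,\qquad G=\langle\nabla f(u_0)-\nabla f(u_1),u_0-u_1\rangle,\qquad\Delta=D^2f(u_0)-D^2f(u_1).$$

*Then*

$$\Delta^2\preceq M_Hr\,\Big(3D^2f(u_1)+8(M_H^2G)^{1/3}I\Big).\tag{8}$$

*Proof.* The right-hand side is positive semidefinite, so it suffices to test (8) on a unit vector $z$ with $\Delta z\ne0$. In that case $M_Hr>0$. Set

$$v=\frac{\Delta z}{3M_Hr},\qquad t=\frac{\|v\|}3,\qquad u_t=(1-t)u_0+tu_1,\qquad v_t=v+tz,\qquad v_1=v+z.$$

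Then $0<\|v\|\le\frac13$, $\|v_t\|\le\frac43\|v\|$ and $\|v_1\|\le\frac43$. Let $A_0,A_t,A_1$ be the Hessians at $u_0,u_t,u_1$. For $s>0$ and either choice of sign, convexity gives

$$f(u_t\pm sv_t)\le(1-t)f(u_0\pm sv)+tf(u_1\pm sv_1).$$

We add these two inequalities and apply, at each of the three base points, the Taylor estimate

$$\big|f(u+sd)+f(u-sd)-2f(u)-s^2d^\top D^2f(u)d\big|\le\tfrac13M_Hs^3\|d\|^3.$$

With $J=(1-t)f(u_0)+tf(u_1)-f(u_t)$, the result is

$$v_t^\top A_tv_t-(1-t)v^\top A_0v-t\,v_1^\top A_1v_1\le\frac{2J}{s^2}+\frac{M_Hs}3\big(\|v_t\|^3+\|v\|^3+t\|v_1\|^3\big).\tag{9}$$

Consider the right-hand side. The tangent inequalities at $u_0$ and then at $u_1$ give

$$J\le t\big(f(u_1)-f(u_0)-\langle\nabla f(u_0),u_1-u_0\rangle\big)\le tG.$$

Moreover,

$$\frac{\|v_t\|^3+\|v\|^3}t+\|v_1\|^3\le\frac{91}9\|v\|^2+\frac{64}{27}\le\frac{283}{81}<\frac72.$$

On the left-hand side we use $A_t\succeq A_0-tM_HrI$, expand, and drop the term $t^2z^\top A_0z\ge0$. After division by $t$, this side is at least

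$$\begin{aligned}2v^\top\Delta z+v^\top\Delta v-M_Hr\|v_t\|^2-z^\top A_1z&\ge\Big(6-1-\frac{16}9\Big)M_Hr\|v\|^2-z^\top A_1z\\&\ge\frac{\|\Delta z\|^2}{3M_Hr}-z^\top A_1z.\end{aligned}$$

Hence (9) yields

$$\frac{\|\Delta z\|^2}{3M_Hr}\le z^\top A_1z+\frac{2G}{s^2}+\frac76M_Hs.$$

If $G=0$, let $s\to0$. Otherwise take $s=\frac32(G/M_H)^{1/3}$, for which the last two terms sum to $\frac{95}{36}(M_H^2G)^{1/3}\le\frac83(M_H^2G)^{1/3}$. $\square$

Comparing Hessians by perturbing the points of a convex combination is an idea used by Alvarez, Lasry and Lions (1997) for convex envelopes, where the gap $J$ vanishes. Lemma 3.1 allows a non-zero gap and balances it against the Taylor remainder. For univariate convex functions, the exact relations between first and second derivatives at different points were found by Rubbens et al. (2025).

The quantity that will replace $M_H\delta_1$ is

$$\omega=\min\Big\{M_H\delta_1,\ \ M-\mu,\ \ 3\big(M_H^5\,\delta_0\,\delta_1^4\big)^{1/6}\Big\}.\tag{10}$$

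It need not bound $\|\tilde H-H\|$, but it controls every product that occurs in (6).

**Lemma 3.2.** *Under Assumption 2.1 and (4), for $i,j\in\{0,1\}$,*

$$\|\tilde H^iZ\tilde H^j\|\le\frac\omega\mu(\mu+\omega)^{i+j-1},\qquad\|\tilde H^iH^{-1}\|\le\frac{(\mu+\omega)^i}\mu.\tag{11}$$

*The same estimates hold with $H$ and $\tilde H$ exchanged.*

*Proof.* Let $\Delta=\tilde H-H$. Then $\tilde HZ=(Z\tilde H)^\top=\Delta H^{-1}$ and $\tilde HZ\tilde H=\Delta+\Delta H^{-1}\Delta$. For $i+j\ge1$, the first estimate therefore amounts to

$$\|\Delta H^{-1}\|\le\frac\omega\mu,\qquad\|\Delta+\Delta H^{-1}\Delta\|\le\omega+\frac{\omega^2}\mu.\tag{12}$$

If one of the first two entries attains the minimum in (10), then $\|\Delta\|\le\omega$ and (12) is immediate.

Otherwise put $\sigma=(M_H^2\delta_0\delta_1)^{1/3}>0$. We have $\omega^2=9M_H\delta_1\sigma<(M_H\delta_1)^2$, so $M_H\delta_1>9\sigma$. Since $\delta_0\ge\mu\delta_1$,

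$$\sigma^3\ge\mu(M_H\delta_1)^2\ge81\mu\sigma^2,\qquad\text{that is,}\qquad\sigma\ge81\mu.$$

Apply Lemma 3.1 to $E$ with $u_0=\tilde u$ and $u_1=\hat u$, so that $r\le\delta_1$ and $G\le\delta_0\delta_1$. As $I\preceq H/\mu$, we obtain $\Delta^2\preceq M_H\delta_1(3+8\sigma/\mu)H$. Consequently

$$\|\Delta\|+\|\Delta H^{-1/2}\|^2\le M_H\delta_1\Big(4+\frac{8\sigma}\mu\Big)\le\frac{9M_H\delta_1\sigma}\mu=\frac{\omega^2}\mu.$$

This implies (12), because $\|\Delta H^{-1}\Delta\|=\|\Delta H^{-1/2}\|^2$ and $\|H^{-1/2}\|\le\mu^{-1/2}$.

The second estimate in (11) follows from $\|H^{-1}\|\le1/\mu$ and $\tilde HH^{-1}=I+\Delta H^{-1}$. Since $r$ and $G$ are symmetric in the two points, everything so far also holds with $H$ and $\tilde H$ exchanged.

It remains to treat $i=j=0$. The symmetric matrix $H^{-1/2}\Delta H^{-1/2}$ is similar to $\Delta H^{-1}$, so (12) gives $\tilde H\preceq(1+\omega/\mu)H$. Thus

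$$Z\preceq\frac\omega{\mu+\omega}H^{-1}\preceq\frac\omega{\mu(\mu+\omega)}I.$$

Exchanging $H$ and $\tilde H$ gives the same bound for $-Z$. $\square$

**Theorem 3.3** (*A posteriori* bound)**.** *Suppose that Assumption 2.1, (4) and (5) hold. With $\omega$ as in (10), put*

$$p=\min\{P,(\mu+\omega)S\},\qquad q=\min\{Q,(\mu+\omega)W\}.$$

*Then*

$$\|e\|\le\eta:=\frac{(p+M_\Phi\delta_1)(q+M_L\delta_1+\delta_2)}\mu-\frac{pq}{\mu+\omega}.\tag{13}$$

*Proof.* Choose $i=0$ if $p=P$ and $i=1$ otherwise, and write $\tilde\Phi=X\tilde H^i$. By (5), $(\mu+\omega)^i\|X\|\le p$. In the same way, $\bar b=\tilde H^jx$ with $j\in\{0,1\}$ and $(\mu+\omega)^j\|x\|\le q$. Lemma 3.2 gives

$$\|\tilde\Phi Z\bar b\|\le\frac{\omega pq}{\mu(\mu+\omega)},\qquad\|\tilde\Phi H^{-1}\|\le\frac p\mu,\qquad\|H^{-1}\bar b\|\le\frac q\mu.$$

Inserting these and (7) into (6),

$$\|e\|\le\frac{\omega pq}{\mu(\mu+\omega)}+\frac{p\rho_2}\mu+\frac{q\rho_1}\mu+\frac{\rho_1\rho_2}\mu=\eta.\qquad\square\tag{14}$$

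To compare with (2), use $p\le P$ and $q\le(\mu+\omega)W$ in (14):

$$\eta\le\frac1\mu(P+\rho_1)(\rho_2+\omega W)+\rho_1W.\tag{15}$$

This is (2) with $M_H\delta_1$ reduced to $\omega$. When $\delta_0=\mu\delta_1$, we have $\omega/\mu\le\min\{\tau,3\tau^{5/6}\}$, as stated in the introduction.

To compare with (3), apply the theorem to the exact solution $\tilde H^{-1}\tilde b$ of the computed system, with zero residual, $Q=\|\tilde b\|$ and $W=\|\tilde w\|+\delta_2/\mu$. Then add $\min\{S,P/\mu\}\delta_2$ to pass to $\tilde w$. With $P=\|\tilde\Phi\|$, each term of the resulting bound is at most the corresponding term of (3).

Finally, using $p\le(\mu+\omega)S$ and $q\le(\mu+\omega)W$ gives

$$\eta\le\Big(1+\frac\omega\mu\Big)\big(\omega SW+\rho_2S+\rho_1W\big)+\frac{\rho_1\rho_2}\mu.\tag{16}$$

Here $1/\mu$ multiplies only terms of second order in $(\delta_1,\delta_2)$.

The symmetry of Lemma 3.2 also gives a bound that does not depend on the computed iterates.

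**Corollary 3.4** (*A priori* bound)**.** *The bound (13) remains valid if (5) is replaced by*

$$\|\Phi\|\le P,\qquad\|\Phi H^{-1}\|=\|D_\theta\hat u\|\le S,\qquad\|b\|\le Q,\qquad\|w\|\le W.\tag{17}$$

*Proof.* Exchange $(\Phi,H,b)$ with $(\tilde\Phi,\tilde H,\bar b)$ in (6) and in the proof of Theorem 3.3. This changes the sign of $e$ and preserves (7) and (11). $\square$

Taking $p\le P$, $q\le Q$ and $\omega/(\mu+\omega)\le M_H\delta_1/\mu$ in (14) recovers the *a priori* bound of Ehrhardt and Roberts (2023, Theorem 10 with Lemma 14).

# 4 Tightness of the error bound

## 4.1 The worst-case error

Fix $0<\mu\le M$, $0<\delta_1\le\delta_0/\mu$, and non-negative numbers $M_\Phi,M_H,M_L,\delta_2,P,S,Q,W$. Call $(E,L,\tilde u,\tilde w)$ *admissible* if it satisfies Assumption 2.1, (4) and (5) with these values. Let $\eta^*$ be the supremum of $\|e\|$ over admissible problems. Thus $\eta^*$ is the smallest valid error bound that depends only on these numbers.

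**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all values of the numbers above,*

$$\max\big\{c,\ (1+\omega/\mu)^{-3}\big\}\,\eta\ \le\ \eta^*\ \le\ \eta.\tag{18}$$

*The lower bound is achieved with $m=1$, $n\le2$ and a quadratic loss with Hessian $M_LI$. The inequalities (18) also hold when (17) replaces (5).*

In particular, the theorem applies to the squared loss, and $\eta/\eta^*\to1$ as $\delta_1\to0$ whenever $\eta>0$. For $S=P/\mu$ and $Q=MW$, equality holds in (15). If in addition $\delta_0=\mu\delta_1$ and $M$ is large, the first term of (14) is $PW\min\{\tau,3\tau^{5/6}\}$, so the exponent $5/6$ cannot be lowered.

One dimension does not suffice for the proof. There, convexity gives $|f''(u_0)-f''(u_1)|^2\le2M_H|f'(u_0)-f'(u_1)|$, which corresponds to the exponent $1/2$. Our extremal function is a smoothed Euclidean norm on $\mathbb R^2$, flattened near one point. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$.

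**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ with the following property. For each $\epsilon\in(0,\frac12]$ there is a smooth convex function $f_\epsilon:\mathbb R^2\to\mathbb R$ such that $\|D^2f_\epsilon\|\le C_0\epsilon$ and $\|D^3f_\epsilon\|\le C_0$ everywhere, and*

$$\nabla f_\epsilon(\mathbf e_1)=0,\quad D^2f_\epsilon(\mathbf e_1)=0,\quad\|\nabla f_\epsilon(\epsilon\mathbf e_1)\|\le\epsilon^6,\quad D^2f_\epsilon(\epsilon\mathbf e_1)=\epsilon\,\mathbf e_2\mathbf e_2^\top+\epsilon^6I.$$

*Proof.* Let $\psi$ be the convolution of $|\cdot|$ with a fixed smooth even probability density supported in $\{\frac12\le|s|\le1\}$. Then $\psi$ is smooth, even, convex and constant near $0$. Also $\psi(s)\ge|s|$, with equality for $|s|\ge1$. Hence $x\mapsto\psi(\|x\|)$ is smooth and convex on $\mathbb R^2$, with bounded second and third derivatives.

Fix a smooth convex function $\phi$ with $\phi'=0$ on $(-\infty,0]$ and $\phi'=1$ on $[\frac18,\infty)$. Define

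$$k(x)=\epsilon^{-4}\big(\epsilon\,\psi(\|x\|/\epsilon)-x_1\big)+\tfrac12\|x-\mathbf e_1\|^2,\qquad f_\epsilon=\epsilon^6\,\phi\circ k.$$

Both summands of $k$ are convex and non-negative. Since $\phi$ is convex and non-decreasing, $f_\epsilon$ is convex.

For $\|x\|\ge\epsilon$, the first summand equals $\epsilon^{-4}(\|x\|-x_1)$. Thus $k(\mathbf e_1)=0$, and the claims at $\mathbf e_1$ follow from $\phi'(0)=\phi''(0)=0$. At $\epsilon\mathbf e_1$ we have

$$k=\tfrac12(1-\epsilon)^2\ge\tfrac18,\qquad\nabla k=(\epsilon-1)\mathbf e_1,\qquad D^2k=\epsilon^{-5}\mathbf e_2\mathbf e_2^\top+I.$$

There $\phi'(k)=1$ and $\phi''(k)=0$, which gives the claims at $\epsilon\mathbf e_1$.

We turn to the global bounds. Everywhere, $\|D^2k\|\le C\epsilon^{-5}$ and $\|D^3k\|\le C\epsilon^{-6}$ for an absolute constant $C$. The factors $\phi''(k)$ and $\phi'''(k)$ vanish outside $\{k\le\frac18\}$. On this set $\|x-\mathbf e_1\|\le\frac12$, so $\|x\|\ge\frac12\ge\epsilon$ and $\|x\|-x_1\le\epsilon^4/8$. It follows that

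$$\Big\|\frac x{\|x\|}-\mathbf e_1\Big\|^2=\frac{2(\|x\|-x_1)}{\|x\|}\le\frac{\epsilon^4}2.$$

Therefore $\|\nabla k\|\le\epsilon^{-2}/\sqrt2+\frac12\le\epsilon^{-2}$ and $\|D^2k\|\le2\epsilon^{-4}+1\le3\epsilon^{-4}$ on this set. The chain rule now gives, for a suitable absolute $C_0$,

$$\begin{aligned}\|D^2f_\epsilon\|&\le\epsilon^6\big(\phi''\|\nabla k\|^2+\phi'\|D^2k\|\big)\le C_0\epsilon,\\\|D^3f_\epsilon\|&\le\epsilon^6\big(|\phi'''|\|\nabla k\|^3+3\phi''\|\nabla k\|\|D^2k\|+\phi'\|D^3k\|\big)\le C_0.\qquad\square\end{aligned}$$

*Proof of Theorem 4.1.* The upper bound is Theorem 3.3. Our examples have the form $E(u;\theta)=E_0(u)-\theta R(u)$ at $\theta=0$, with $R$ quadratic. Thus $\Phi(u)^\top=\nabla R(u)$ can be any affine map with a symmetric linear part.

*Step 1: a one-dimensional example.* Put $\kappa=1+\omega/\mu$, $r=\delta_1/\kappa$ and $a=\omega/\kappa$, and let $\tilde u=0$ and $\hat u=r$. Let $E_0'(r)=0$, and let $E_0''$ be the continuous function that equals $\mu+a$ on $(-\infty,0]$, equals $\mu$ on $[r,\infty)$, and is affine in between. Its Lipschitz constant is $\omega/\delta_1\le M_H$, its values lie in $[\mu,M]$, and

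$$|E_0'(0)|\le(\mu+\omega)r=\mu\delta_1\le\delta_0.$$

Choose

$$\Phi(u)=\frac p\kappa+M_\Phi u,\qquad b(u)=\frac q\kappa+\delta_2+M_Lu,\qquad\tilde H\tilde w=\frac q\kappa.$$

Since $\kappa\ge1$ and $\kappa\tilde H\ge\mu+\omega$, condition (5) holds, and the problem is admissible. By (6),

$$e=\frac{pq}{\kappa^2}\,\frac a{\mu(\mu+a)}+\frac{(p/\kappa)(\delta_2+M_Lr)+(q/\kappa)M_\Phi r+M_\Phi r(\delta_2+M_Lr)}\mu.$$

Comparing termwise with (14) gives $e\ge\kappa^{-3}\eta$. In particular, $\eta^*\ge\eta/27$ when $\omega\le2\mu$.

*Step 2: the lower level objective for $\omega>2\mu$.* Put

$$r=\frac{\delta_1}4,\qquad\epsilon=\frac\omega{3M_H\delta_1}\le\frac13,\qquad a=\frac{M_Hr\epsilon}{C_0}=\frac\omega{12C_0},\qquad\hat u=r\mathbf e_1,\qquad\tilde u=\epsilon r\mathbf e_1,$$

and define

$$E_0(u)=\frac{M_Hr^3}{C_0}f_\epsilon\Big(\frac ur\Big)+\frac12(u-\hat u)^\top K(u-\hat u),\qquad K^{-1}=\frac1{4\mu}\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

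The eigenvalues of $K$ are $\mu$ and $2\mu$. By Lemma 4.2, $\hat u$ minimises $E_0$, the Hessian of $E_0$ is $M_H$-Lipschitz, and its eigenvalues lie between $\mu$ and $2\mu+\omega/12\le\mu+\omega\le M$. The third entry of (10) gives $\epsilon^6\le\delta_0/(M_H\delta_1^2)$, so

$$\|\nabla E_0(\tilde u)\|\le M_Hr^2\epsilon^6+2\mu r\le\frac{\delta_0}{16}+\frac{\delta_0}2\le\delta_0.$$

The two Hessians are $H=K$ and $\tilde H=K_1+a\mathbf e_2\mathbf e_2^\top$, where $K_1=K+a\epsilon^5I$ has condition number at most $2$. Let $c_1=1/(36C_0)$. By the Sherman–Morrison formula,

$$\|\tilde H^{-1}\mathbf e_2\|=\frac{\|K_1^{-1}\mathbf e_2\|}{1+a\,\mathbf e_2^\top K_1^{-1}\mathbf e_2}\le\frac2a\le\frac1{c_1(\mu+\omega)}.\tag{19}$$

Let $\beta=\mathbf e_2^\top K^{-1}\mathbf e_2=3/(4\mu)$, so that $a\beta\ge1/(8C_0)$. Since $\tilde H\succeq K+a\mathbf e_2\mathbf e_2^\top$, the same formula gives

$$\mathbf e_2^\top Z\mathbf e_2\ge\beta-\frac\beta{1+a\beta}\ge\frac\beta{1+8C_0}\ge\frac{c_1}\mu.\tag{20}$$

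*Step 3: the error for $\omega>2\mu$.* Let $T$ be the symmetric matrix that swaps the two coordinates, and choose

$$\begin{aligned}\Phi(u)^\top&=c_1p\,\mathbf e_2+M_\Phi T(u-\tilde u),\\b(u)&=(c_1q+\delta_2)\mathbf e_2+M_L(u-\tilde u),\\\tilde H\tilde w&=c_1q\,\mathbf e_2.\end{aligned}$$

Condition (5) follows from (19), so the problem is admissible. With $\ell=(1-\epsilon)r\ge\delta_1/6$, we have

$$\Phi-\tilde\Phi=M_\Phi\ell\,\mathbf e_2^\top,\qquad\mathbf e_2^\top H^{-1}(b-\bar b)=\frac{3\delta_2+M_L\ell}{4\mu}\ge\frac{\rho_2}{24\mu}.$$

Together with (20), these bound the four terms of (6) from below:

$$e\ge\frac{c_1^3pq}\mu+\frac{c_1p\rho_2}{24\mu}+\frac{c_1q\rho_1}{8\mu}+\frac{\rho_1\rho_2}{144\mu}\ge c_1^3\eta.$$

Since $c_1^3\le1/27$, this proves (18) with $c=c_1^3$.

*Step 4: the a priori setting.* The upper bound is Corollary 3.4. Given an admissible problem, subtract $\langle\nabla E(\tilde u),u\rangle$ from $E$ and add $\langle\bar b-\tilde b,u\rangle$ to $L$. The exact pair of the new problem is $(\tilde u,\tilde w)$, so (17) holds for it. The old pair $(\hat u,w)$ is an approximation satisfying (4), and its gradient error is $-e$. The lower bounds therefore carry over. $\square$

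The lower bound is not specific to the estimator $\tilde\Phi\tilde w$.

**Corollary 4.3.** *Let $\delta_0=\mu\delta_1$ and $\delta_2=0$. Any estimate of the upper level gradient that is a function of $(\tilde u,\nabla E(\tilde u),\tilde H,\tilde\Phi,\tilde b)$ and the fixed constants has error at least $c\eta/2$ on some admissible problem.*

*Proof.* Take the example from Theorem 4.1. Form a second problem by replacing $E_0$ with its second-order Taylor polynomial at $\tilde u$, and $R$ and $L$ with their first-order ones. Its minimiser lies within $\delta_0/\mu=\delta_1$ of $\tilde u$, so it is admissible. It has the same data, and its exact gradient is $\tilde\Phi\tilde w$. The two problems receive the same estimate, while their gradients differ by at least $c\eta$. $\square$

Here, and in the next subsection, the loss ranges over all functions allowed by Assumption 2.1.

## 4.2 Tightness for fixed data

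Theorem 4.1 treats all problems with the same norms (5) alike. For small residuals, knowing the matrices themselves gains at most a constant factor.

**Proposition 4.4.** *Fix $\tilde u$, a symmetric matrix $\tilde H$ with $\mu I\prec\tilde H\prec MI$, and non-zero $\tilde\Phi$ and $\tilde b$. Put*

$$\tilde w=\tilde H^{-1}\tilde b,\qquad S=\|\tilde\Phi\tilde H^{-1}\|,\qquad W=\|\tilde w\|,\qquad\Gamma=M_HSW+M_LS+M_\Phi W.$$

*Let $g\to0$ and $r=\|\tilde H^{-1}g\|>0$. Among problems satisfying Assumption 2.1 with these data and $\nabla E(\tilde u)=g$, all have $\|e\|\le\Gamma r+O(r^2)$, and at least one has $\|e\|\ge c'\Gamma r-O(r^2)$. The constant $c'>0$ is absolute.*

*Proof.* Let $x=-\tilde H^{-1}g$. Since $\|\nabla E(\tilde u+x)\|\le M_Hr^2/2$, condition (4) holds with $\delta_1=r+M_Hr^2/(2\mu)$, $\delta_0=M\delta_1$ and $\delta_2=0$. The upper bound follows from (16).

For the lower bound, choose a unit vector $\xi$ such that $v=\tilde H^{-1}\tilde\Phi^\top\xi$ has norm $S$. Let $U_1,U_2,U_3$ be symmetric orthogonal matrices taking the directions of $\tilde w,x,x$ to those of $v,v,\tilde w$, respectively. Fix a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ on $[\frac14,\infty)$, and set $\hat u=\tilde u+x$. Define

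$$E_0(u)=\frac12(u-\hat u)^\top\Big(\tilde H-c'M_Hr\,\zeta\big(\|u-\hat u\|^2/r^2\big)U_1\Big)(u-\hat u).$$

The perturbation of the quadratic vanishes near $\tilde u$. By scaling, its second derivative is $O(r)$ and its third derivative is at most $Cc'M_H$, where $C\ge1$ depends only on $\zeta$. Take $c'=1/C$ and

$$b(u)=\tilde b+M_LU_2(u-\tilde u),\qquad\Phi(u)=\tilde\Phi+M_\Phi\,\xi\,(u-\tilde u)^\top U_3.$$

Both $b$ and the rows of $\Phi$ are gradients of quadratics, so they are realised as in the proof of Theorem 4.1. For small $r$, this problem satisfies Assumption 2.1 and has the prescribed data. Its minimiser is $\hat u$, and $H=\tilde H-c'M_HrU_1$. By (6),

$$\xi^\top e=(c'M_HSW+M_LS+M_\Phi W)r+O(r^2).\qquad\square$$

Neither (2) nor (3) has this property. For the same $\delta_1$, they replace $M_HSW$ by $M_H\|\tilde\Phi\|W/\mu$ and $M_H\|\tilde\Phi\|\|\tilde b\|/\mu^2$. These are larger by factors approaching $M/\mu$ and $(M/\mu)^2$ when $\tilde b$ and the rows of $\tilde\Phi$ lie along an eigenvector of $\tilde H$ with eigenvalue near $M$.

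# 5 Using the bound in bilevel optimisation

## 5.1 Evaluating the bound

Algorithm 1 can replace the error estimate in the methods of Pawley (2021) and Salehi et al. (2023). Its optional steps may be carried out to any accuracy, since the values they produce are valid by $\|\tilde H^{-1}\|\le1/\mu$ and strong convexity.

**Algorithm 1:** Certified bound for the gradient error.

**Input:** Approximations $\tilde u,\tilde w$; the constants of Assumption 2.1.

**Output:** A number $\eta\ge\|e\|$.

1. Set $\delta_0=\|\nabla E(\tilde u)\|$, $\delta_1=\delta_0/\mu$ and $\delta_2=\|\tilde H\tilde w-\tilde b\|$.
2. Set $P=\|\tilde\Phi\|$, $S=P/\mu$, $Q=\|\tilde H\tilde w\|$ and $W=\|\tilde w\|$.
3. (Optional) Approximately solve $V\tilde H=\tilde\Phi$, and set $S\leftarrow\min\{S,\ \|V\|+\|V\tilde H-\tilde\Phi\|/\mu\}$.
4. (Optional) Approximately solve $\tilde Hd=\nabla E(\tilde u)$, and set $\delta_1\leftarrow\min\{\delta_1,\ \|d\|+\|\nabla E(\tilde u-d)\|/\mu\}$.
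5. Return $\eta$ from (10) and (13).

Step 3 costs one linear solve per parameter. To certify descent, however, one solve suffices for any $m$. Let $\xi$ be the unit vector along $\tilde\Phi\tilde w$, and apply the algorithm to the one-parameter family $\theta+s\xi$, which replaces $\tilde\Phi$ by $\xi^\top\tilde\Phi$. The output bounds $|\xi^\top e|$. If it is below $\|\tilde\Phi\tilde w\|$, then $-\xi$ is a descent direction.

## 5.2 Example: learning the TV regularisation parameter

Consider $E(u;\alpha)=\frac12\|Bu-y\|^2+\alpha R_\gamma(u)+\frac\lambda2\|u\|^2$, where $B$ is a subsampling matrix and $R_\gamma$ is smoothed TV. We use the Lipschitz constants $8/\gamma$ for $\nabla R_\gamma$ and $16/\gamma^2$ for $D^2R_\gamma$ from Pawley (2021, Section 5.1). Then

$$\mu=\lambda,\qquad M=1+\lambda+\frac{8\alpha}\gamma,\qquad M_\Phi=\frac8\gamma,\qquad M_H=\frac{16\alpha}{\gamma^2},\qquad M_L=1.$$

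The experiments in that report take $\lambda=\gamma=10^{-3}$. To see how the bounds scale, let $\lambda=\gamma\to0$ with $\delta_0=\mu\delta_1$ and $\delta_2=0$. Hold $\alpha$, the norms in (5) and the target error fixed and positive.

The first term of (14) is then of order $\omega(\mu+\omega)/\mu$ for small $\omega$, so the target is met when $\omega$ is of order $\gamma^{1/2}$. The third entry of (10) is of order $\gamma^{-3/2}\delta_1^{5/6}$, which permits $\delta_1$ of order $\gamma^{12/5}$. The other terms of (14) tend to zero at this tolerance. Table 1 gives the same calculation for each bound.

**Table 1:** The largest lower level tolerance at which a fixed gradient accuracy is certified.

| Bound | Order of $\delta_1$ |
|---|---|
| Ehrhardt and Roberts (2023), equation (3) | $\gamma^4$ |
| Pawley (2021), equation (2) | $\gamma^3$ |
| Theorem 3.3 with $\omega$ replaced by $M_H\delta_1$ | $\gamma^{5/2}$ |
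| Theorem 3.3 | $\gamma^{12/5}$ |

By Theorem 4.1, no bound based on the same quantities improves the last exponent. The table compares the bounds at equal data. In a particular TV problem, the norms in (5) may themselves vary with $\gamma$.

# 6 Conclusion

## 6.1 Conclusion

We have given a computable bound for the error in the upper level gradient that equals the worst-case error up to an absolute constant, and whose ratio to the worst case tends to one as the lower level tolerance decreases. The same formula is an optimal *a priori* bound. The main ingredient is an inequality for Hessians of convex functions, which lowers the dependence on $M_H\delta_1/\mu$ from linear to the sharp power $5/6$ when this quantity is large.

## 6.2 Future work

Our tightness results concern the worst problem consistent with the available information. The error in a particular problem can be much smaller, and we have not measured the computational savings experimentally. Since the gain $\tau^{1/6}/3$ from the new exponent grows slowly, we expect the sensitivity $S$ to account for most of the improvement at practical tolerances.

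The constants $3$ in (10) and $c$ in (18) have not been optimised. Finding $\eta^*$ exactly appears to require exact two-point interpolation conditions for multivariate convex functions with Lipschitz Hessians. Any gain beyond a constant factor must use more information than (4) and (5), and the componentwise structure of TV is a natural candidate.

# References

Alvarez, Olivier, Jean-Michel Lasry and Pierre-Louis Lions (1997). "Convex viscosity solutions and state constraints". In: *Journal de Mathématiques Pures et Appliquées* 76.3, pp. 265–288.

Becker, Roland and Rolf Rannacher (2001). "An optimal control approach to a posteriori error estimation in finite element methods". In: *Acta Numerica* 10, pp. 1–102.

Pedregosa, Fabian (2016). "Hyperparameter optimization with approximate gradient". In: *Proceedings of the 33rd International Conference on Machine Learning*, pp. 737–746.

Pawley, Matthew (2021). *Inexact Gradient Methods: A Strand of Efficient Bilevel Optimisation for Imaging*. IRP individual report.

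Ehrhardt, Matthias J. and Lindon Roberts (2023). "Analyzing Inexact Hypergradients for Bilevel Learning". arXiv:2301.04764.

Salehi, Mohammad Sadegh, Subhadip Mukherjee, Lindon Roberts and Matthias J. Ehrhardt (2023). "An adaptively inexact first-order method for bilevel optimization with application to hyperparameter learning". arXiv:2308.10098.

Ye, Zhenzhang, Gabriel Peyré, Daniel Cremers and Pierre Ablin (2024). "Enhancing Hypergradients Estimation: A Study of Preconditioning and Reparameterization". arXiv:2402.16748.

Bogensperger, Lea, Matthias J. Ehrhardt, Thomas Pock, Mohammad Sadegh Salehi and Hok Shing Wong (2024). "An Adaptively Inexact Method for Bilevel Learning Using Primal-Dual Style Differentiation". arXiv:2412.06436.

Dong, Youran, Junfeng Yang, Wei Yao and Jin Zhang (2025). "Efficient Curvature-Aware Hypergradient Approximation for Bilevel Optimization". arXiv:2505.02101.

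Rubbens, Anne, Nizar Bousselmi, Julien M. Hendrickx and François Glineur (2025). "Performance Estimation of second-order optimization methods on classes of univariate functions". arXiv:2506.22764.
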